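# A Short Mean-Square Analysis of Incremental LMS Over Distributed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the Lopes–Sayed expressions for the steady-state performance of a mean-square stable incremental LMS network with independent Gaussian regressors. Each coordinate of the updated weight error is a sum of orthogonal terms, so the Pythagorean theorem and one trip around the ring yield the result. No energy relation, weighting matrix, or matrix fourth-moment identity is used. The published expressions tacitly require a common eigenbasis for the regressor covariances, and an exact example shows that they can fail without one. They are proved here verbatim under that condition, and in corrected form for arbitrary covariances.**

***Index Terms*—Adaptive networks, distributed processing, incremental algorithm, mean-square performance, orthogonality.**

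## I. Introduction

An incremental adaptive network estimates a parameter vector by circulating one estimate around a ring. Each node corrects the estimate with its own data and hands it on. Since the nodes have different signal and noise statistics, the accuracy at any one of them depends on all the others. For least-mean-squares (LMS) updates, Lopes and Sayed [1, Theorem 1] described this dependence through closed-form expressions for the mean-square deviation (MSD), the excess mean-square error (EMSE), and the mean-square error (MSE).

### A. Weighted-Norm Strategy

The derivation in [1] follows the method of [2]. It establishes an energy conservation relation and converts it into a recursion for norms with a free weighting matrix. It then imports a matrix identity for Gaussian fourth moments, restricts the weights to be diagonal, and solves $N$ coupled equations by successive choices of weights. Later treatments [3], [4] skip the energy relation by squaring the error recursion directly, but they keep the weighting matrices and the moment identity.

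In [1], the error passed from node $k-1$ to node $k$ is expressed in the eigenbasis of the sender in one equation and in that of the receiver in the next. The two are then identified [1, (62)–(63)]. This step needs the bases to agree, and *the theorem as printed is false for general covariances*. A proof covering the whole data model of [1] must therefore also correct the statement.

### B. Contributions

We keep the data model of [1] and, like [1], consider networks whose mean-square error stays bounded and for which the inverse in the formulas exists. The paper has three aims:

1) to prove the expressions of [1], for a common eigenbasis, by summing the squares of orthogonal scalars (Theorem 1);
2) to cover arbitrary covariances with one further scalar computation (Theorem 2);
3) to show that the correction cannot be avoided. All three printed expressions fail in a two-node example. Moreover, for positive-definite covariances, the printed EMSE can be exact for all noise profiles and all small step sizes only if the covariances commute (Proposition 1).

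The one-step recursions that arise are classical for a single filter [5], [6]. The simplification lies in how they are obtained and used. Section V gives detailed credit.

### C. Notation and Paper Organization

Random quantities are set in boldface. The symbol $*$ denotes conjugate transposition, $\rho(\cdot)$ is the spectral radius, $\otimes$ is the Kronecker product, and $\mathrm{vec}$ stacks the columns of a matrix. Random scalars $\boldsymbol a,\boldsymbol b$ are *orthogonal* if $E\boldsymbol a\boldsymbol b^*=0$.

Section II recalls the algorithm, and Section III proves the two theorems. Section IV gives the counterexample, and Section V compares the argument with earlier ones. The appendices show how far the hypotheses can be relaxed.

## II. Estimation Problem and the Adaptive Distributed Solution

A ring of $N$ nodes seeks an unknown $M\times1$ vector $w^o$. At time $i\ge0$, node $k$ observes a scalar $\boldsymbol d_k(i)$ and a $1\times M$ regressor $\boldsymbol u_{k,i}$. Starting from a fixed initial estimate $\boldsymbol\psi_0^{(0)}$, the incremental LMS algorithm of [1] computes

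$$
\begin{cases}
\boldsymbol\psi_k^{(i)}=\boldsymbol\psi_{k-1}^{(i)}+\mu_k\boldsymbol u_{k,i}^*\boldsymbol e_k(i),\quad k=1,\ldots,N\\
\boldsymbol\psi_0^{(i+1)}=\boldsymbol\psi_N^{(i)}
\end{cases}\tag{1}
$$

where $\mu_k>0$ is a step size and $\boldsymbol e_k(i)\triangleq\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol\psi_{k-1}^{(i)}$.

## III. Performance Analysis

We first compute what one node does to one coordinate of the error, and then follow the result around the ring.

### A. Data Model and Assumptions

As in [1], we assume the following.

A1) The data satisfy

$$
\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i)\tag{2}
$$

where the noise is white, has variance $\sigma_{v,k}^2$, and is independent of the regressors.

A2)–A3) The regressors are mutually independent over space and time.

The regressors are zero-mean Gaussian, with covariance

$$
R_{u,k}=E\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}=U_k\Lambda_kU_k^*
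$$

where $U_k$ is unitary and $\Lambda_k$ is diagonal. The column vector $\lambda_k$ holds the diagonal of $\Lambda_k$. We set $\gamma=1$ for circular complex data and $\gamma=2$ for real data. In the real case, all quantities, including $U_k$, are real.

In terms of the weight error $\widetilde{\boldsymbol\psi}_k^{(i)}\triangleq w^o-\boldsymbol\psi_k^{(i)}$, the MSD, EMSE, and MSE are

$$
\eta_k\triangleq\lim_{i\to\infty}E\|\widetilde{\boldsymbol\psi}_{k-1}^{(i)}\|^2,\quad
\zeta_k\triangleq\lim_{i\to\infty}E|\boldsymbol u_{k,i}\widetilde{\boldsymbol\psi}_{k-1}^{(i)}|^2,\quad
\xi_k\triangleq\lim_{i\to\infty}E|\boldsymbol e_k(i)|^2.\tag{3}
$$

### B. Orthogonal Decomposition

Fix $k$ and $i$, and drop these indices from $\mu_k$, $\sigma_{v,k}^2$, $\boldsymbol v_k(i)$, and $\boldsymbol e_k(i)$. Write the incoming error, the outgoing error, and the regressor in the local eigenbasis:

$$
\boldsymbol x=U_k^*\widetilde{\boldsymbol\psi}_{k-1}^{(i)},\qquad
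\boldsymbol y=U_k^*\widetilde{\boldsymbol\psi}_{k}^{(i)},\qquad
\boldsymbol z=\boldsymbol u_{k,i}U_k.
$$

Since $\boldsymbol x$ depends only on earlier data, $\boldsymbol z$ is independent of $(\boldsymbol x,\boldsymbol v)$. The entries of $\boldsymbol z$ are independent zero-mean Gaussian scalars. With $\lambda_k=\mathrm{col}\{h_1,\ldots,h_M\}$, they satisfy

$$
E|\boldsymbol z_m|^2=h_m,\qquad E|\boldsymbol z_m|^4=(\gamma+1)h_m^2.\tag{4}
$$

By (1) and (2), $\boldsymbol e=\boldsymbol z\boldsymbol x+\boldsymbol v$ and $\boldsymbol y=\boldsymbol x-\mu\boldsymbol z^*\boldsymbol e$. Collecting the two terms that contain $\boldsymbol x_m$ gives

$$
\boxed{\boldsymbol y_m=(1-\mu|\boldsymbol z_m|^2)\,\boldsymbol x_m-\sum_{n\ne m}\mu\,\boldsymbol z_m^*\boldsymbol z_n\boldsymbol x_n-\mu\,\boldsymbol z_m^*\boldsymbol v.}\tag{5}
$$

Every term has a finite mean square, by independence and induction over the updates.

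*The terms of (5) are mutually orthogonal.* Indeed, changing the sign of one entry of $\boldsymbol z$ preserves the joint distribution of $(\boldsymbol z,\boldsymbol x,\boldsymbol v)$. A term that is odd in this entry is therefore orthogonal to a term that is even in it. Label each term by the set of entries of $\boldsymbol z$ in which it is odd; it is even in all the others. The labels in (5) are

$$
\emptyset,\qquad\{m,n\}\ \ (n\ne m),\qquad\{m\}
$$

and no two of them coincide.

The mean squares of the terms therefore add, and (4) gives

$$
E|\boldsymbol y_m|^2=\big(1-2\mu h_m+(\gamma+1)\mu^2h_m^2\big)E|\boldsymbol x_m|^2+\sum_{n\ne m}\mu^2h_mh_nE|\boldsymbol x_n|^2+\mu^2\sigma_v^2h_m.\tag{6}
$$

Likewise, the terms of $\boldsymbol e=\sum_n\boldsymbol z_n\boldsymbol x_n+\boldsymbol v$ have the distinct labels $\{n\}$ and $\emptyset$, so that

$$
E|\boldsymbol z\boldsymbol x|^2=\sum_nh_nE|\boldsymbol x_n|^2,\qquad E|\boldsymbol e|^2=E|\boldsymbol z\boldsymbol x|^2+\sigma_v^2.\tag{7}
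$$

### C. Steady-State Behavior

The coefficients in (6) are the entries of

$$
F_k\triangleq I-2\mu_k\Lambda_k+\gamma\mu_k^2\Lambda_k^2+\mu_k^2\lambda_k\lambda_k^T,\qquad g_k\triangleq\mu_k^2\sigma_{v,k}^2\lambda_k^T\tag{8}
$$

which are the quantities $\overline F_k$ and $g_k$ of [1]. Suppose that $U_k=U$ for all $k$, and let the row vector $p_k^{(i)}$ list the mean squares of the entries of $U^*\widetilde{\boldsymbol\psi}_k^{(i)}$. Then (6) reads

$$
\boxed{p_k^{(i)}=p_{k-1}^{(i)}F_k+g_k.}\tag{9}
$$

Applying (9) at $N$ consecutive nodes, starting from node $k$, gives

$$
p_{k-1}^{(i+1)}=p_{k-1}^{(i)}\Pi_{k,1}+a_k\tag{10}
$$

where, with node indices taken modulo $N$,

$$
\Pi_{k,\ell}\triangleq F_{k+\ell-1}F_{k+\ell}\cdots F_{k+N-1},\qquad \ell=1,\ldots,N\tag{11}
$$

$$
a_k\triangleq g_k\Pi_{k,2}+g_{k+1}\Pi_{k,3}+\cdots+g_{k-2}\Pi_{k,N}+g_{k-1}.\tag{12}
$$

If $\rho(\Pi_{k,1})<1$, then (10) converges to its fixed point $a_k(I-\Pi_{k,1})^{-1}$. If one only presupposes, as [1] does, that the steady state and the inverse exist, then letting $i\to\infty$ in (10) gives the same limit. (Given the inverse, a bounded MSD already implies a steady state; see Appendix A.) The MSD is the sum of the entries of this limit, and (7) gives the EMSE and the MSE. We have proved the following.

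*Theorem 1:* Let algorithm (1) operate on data satisfying A1)–A3), with real or circular complex Gaussian regressors. Let $R_{u,k}=U\Lambda_kU^*$ for all $k$, with one unitary matrix $U$. Suppose that $\rho(\Pi_{k,1})<1$ or, more generally, that $I-\Pi_{k,1}$ is invertible and $E\|\widetilde{\boldsymbol\psi}_{k-1}^{(i)}\|^2$ is bounded in $i$. Then the limits (3) exist, and

$$
\boxed{\begin{aligned}
\eta_k&=a_k(I-\Pi_{k,1})^{-1}q&&\text{(MSD)}\\
\zeta_k&=a_k(I-\Pi_{k,1})^{-1}\lambda_k&&\text{(EMSE)}\\
\xi_k&=\zeta_k+\sigma_{v,k}^2&&\text{(MSE)}
\end{aligned}}\tag{13}
$$

where $q=\mathrm{col}\{1,\ldots,1\}$, and $\Pi_{k,1}$ and $a_k$ are given by (8), (11), and (12).

These are the expressions of [1, Theorem 1]. The stability hypothesis loses nothing, because it holds whenever both sides of the first line of (13) are defined and finite.

### D. Arbitrary Covariance Matrices

When the eigenbasis changes from node to node, the correlations between coordinates must be carried along as well. They also follow from (5). For $m\ne n$, the only labels shared by $\boldsymbol y_m$ and $\boldsymbol y_n$ are $\emptyset$ and $\{m,n\}$. Hence

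$$
\begin{aligned}
E\boldsymbol y_m\boldsymbol y_n^*&=(1-\mu h_m)(1-\mu h_n)E\boldsymbol x_m\boldsymbol x_n^*+\mu^2(E\boldsymbol z_m^2)^*(E\boldsymbol z_n^2)\,E\boldsymbol x_n\boldsymbol x_m^*\\
&=(1-\mu h_m-\mu h_n+\gamma\mu^2h_mh_n)\,E\boldsymbol x_m\boldsymbol x_n^*
\end{aligned}\tag{14}
$$

because $E\boldsymbol z_n^2=0$ for circular data, while $E\boldsymbol z_n^2=h_n$ and $\boldsymbol x$ is real for real data.

Let $P_k^{(i)}\triangleq E\widetilde{\boldsymbol\psi}_k^{(i)}\widetilde{\boldsymbol\psi}_k^{(i)*}$, and abbreviate $P=P_{k-1}^{(i)}$ and $R=R_{u,k}$. Then (6) and (14) are the entries, in the basis $U_k$, of

$$
P_k^{(i)}=P-\mu(RP+PR)+\gamma\mu^2RPR+\mu^2\big(\mathrm{Tr}(RP)+\sigma_v^2\big)R.\tag{15}
$$

This relation does not refer to a basis, so it can be chained across the nodes. Introduce $r_k\triangleq\mathrm{vec}\,R_{u,k}$ and the Hermitian matrix

$$
\mathcal F_k\triangleq I-\mu_k(I\otimes R_{u,k}+R_{u,k}^T\otimes I)+\gamma\mu_k^2R_{u,k}^T\otimes R_{u,k}+\mu_k^2r_kr_k^*.\tag{16}
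$$

Since $\mathrm{vec}(APB)=(B^T\otimes A)\,\mathrm{vec}\,P$, relation (15) is exactly (9) for $p_k^{(i)}=(\mathrm{vec}\,P_k^{(i)})^*$, after the replacements

$$
\boxed{F_k\to\mathcal F_k,\qquad g_k\to\mu_k^2\sigma_{v,k}^2r_k^*,\qquad\lambda_k\to r_k,\qquad q\to\mathrm{vec}\,I.}\tag{17}
$$

At time $i$, the MSD is $\mathrm{Tr}\,P=p_{k-1}^{(i)}\mathrm{vec}\,I$, and by (7) the EMSE is $\mathrm{Tr}(PR)=p_{k-1}^{(i)}r_k$. The argument following (9) thus applies unchanged and proves the general statement.

*Theorem 2:* Let algorithm (1) operate on data satisfying A1)–A3), with real or circular complex Gaussian regressors having arbitrary covariances. Form $\Pi_{k,1}$ and $a_k$ from (11) and (12) using the replacements (17). If the stability hypothesis of Theorem 1 holds for this $\Pi_{k,1}$, then the limits (3) exist and are given by (13) with the same replacements.

## IV. An Exact Example

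We now show that the replacements (17) cannot be omitted. Take circular complex data with $M=N=2$, $\mu_k=1/4$, $\sigma_{v,k}^2=1$, and

$$
R_{u,1}=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad R_{u,2}=HR_{u,1}H,\qquad H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
$$

By (6) and (14), node 1 acts on the second-moment matrix through

$$
T:\begin{bmatrix}\alpha&c\\c^*&\beta\end{bmatrix}\longmapsto\frac1{16}\begin{bmatrix}8\alpha+2\beta+2&6c\\6c^*&2\alpha+10\beta+1\end{bmatrix}
$$

and node 2 acts through $X\mapsto H\,T(HXH)\,H$. The linear part of each map preserves positive semidefiniteness and multiplies the trace of such a matrix by at most $3/4$. The network is therefore stable and has a unique steady state. Direct substitution shows that

$$
P=\frac1{266}\begin{bmatrix}81&4\\4&78\end{bmatrix}\quad\text{satisfies}\quad T(P)=\frac1{532}\begin{bmatrix}167&3\\3&151\end{bmatrix}=HPH.
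$$

Node 2 maps $HPH$ back to $P$, so $P$ is the steady-state matrix entering node 1.

The expressions of [1] depend on the covariances only through their eigenvalues and the order in which these are listed. Take $\lambda_1=\mathrm{col}\{2,1\}$; reversing the order at both nodes changes nothing. The fixed point of (10) for $k=1$ is $[7\ \ 6]/22$ if $\lambda_2=\mathrm{col}\{2,1\}$, and it is $[17\ \ 18]/58$ if $\lambda_2=\mathrm{col}\{1,2\}$. This gives the following values.

| | MSD $\eta_1$ | EMSE $\zeta_1$ |
|---|---|---|
| True value | $159/266\approx0.5977$ | $120/133\approx0.9023$ |
| [1], same order | $13/22\approx0.5909$ | $10/11\approx0.9091$ |
| [1], opposite order | $35/58\approx0.6034$ | $26/29\approx0.8966$ |

Neither ordering gives the true MSD or EMSE, and hence neither gives the true MSE.

## V. Remarks and Future Work

For a single filter, the recursions (6) and (15) go back to Horowitz and Senne [5] and to Feuer and Weinstein [6]. The classical route expands the covariance update, factors the joint fourth moments of a Gaussian vector, and then extracts the diagonal. The diagonal recursion has also been used in studies of stochastic gradient descent [7], [8], and Valeyre [9] derives it from the coordinatewise update of a single linear neuron. Using sign symmetry to discard mixed moments is a standard device as well.

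For networks, the quantities (11) and (12) are due to [1]. Bin Saeed [4] obtains a weighted-norm form of the one-cycle recursion (10). Kronecker vectorization is standard in mean-square analysis [2], and incremental networks have been analyzed by the energy method beyond the Gaussian LMS setting in [10] and [11]. We claim no novelty for the vectorized form of Theorem 2.

The saving in the present proof comes from grouping the update as in (5). For Theorem 1, no cross term is left to evaluate, and the entries of $F_k$ appear directly as mean squares of scalars. The proof forms neither the weighting matrices of [1], [3], [4] nor the covariance matrix of the classical route. The only fourth moment it uses is that of one scalar, in (4).

The argument also uses less of the data model. Whiteness of the noise was never invoked. In Theorem 1, Gaussianity served only to make the entries of $\boldsymbol z$ independent and symmetric and to supply (4). That theorem therefore holds for any regressors with these properties, with $\gamma+1$ equal to their kurtosis.

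Regressors with shift structure, as simulated in [1], violate A3) and are covered neither by the theorem of [1] nor by ours. A natural next step is to bound the error made by the $M\times M$ expressions when the covariances nearly commute.

## Appendix A
## Existence of the Steady State

Suppose that $I-\Pi_{k,1}$ is invertible and that the MSD at node $k$ is bounded in time. We show that (10) converges. Dropping node indices, we have

$$
p^{(i)}=p^{(0)}\Pi^i+\sum_{j<i}a\Pi^j.\tag{18}
$$

In the setting of Theorem 1, call a row vector *positive* if its entries are nonnegative. In that of Theorem 2, call it positive if it equals $(\mathrm{vec}\,P)^*$ with $P\ge0$ (and $P$ real for real data). Each $g_k$ is positive. Each $F_k$, or $\mathcal F_k$, preserves positivity, since it is the second-moment update of a noiseless node. The norm of a positive vector $p$ is at most $pq$, so a series of positive vectors converges if its partial sums are bounded.

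Since the MSD $p^{(i)}q$ is bounded, both terms of (18) are bounded, and so the second converges. Moreover,

$$
\sum_{j<i}p^{(0)}\Pi^j=\big(p^{(0)}-p^{(0)}\Pi^i\big)(I-\Pi)^{-1}
$$

is bounded. This series therefore converges too, and the first term of (18) tends to zero.

## Appendix B
## Necessity of a Common Eigenbasis

This appendix is not needed for Theorems 1 and 2. Let all covariances be positive definite, and fix any ordering of their eigenvalues. Assume that the $M\times M$ expression for the EMSE in (13) is exact at every node, for all noise variances and all sufficiently small step sizes.

Fix two nodes $j\ne k$, and choose coordinates in which $R_{u,j}=\Lambda_j=\mathrm{diag}\{h_m\}$. In these coordinates, write $R_{u,k}=[B_{mn}]$. Write also $\lambda_k=\mathrm{col}\{b_m\}$, so that

$$
\|r_k\|^2=\sum_{m,n}|B_{mn}|^2=\sum_mb_m^2=\|\lambda_k\|^2.\tag{19}
$$

With $\mu=\mu_j$, definitions (16) and (8) give

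$$
I-\mathcal F_j=\mu\mathcal D-\mu^2r_jr_j^*,\qquad I-F_j=\mu D-\mu^2\lambda_j\lambda_j^T
$$

where $\mathcal D$ and $D$ are diagonal, with entries $h_m+h_n-\gamma\mu h_mh_n$ and $2h_m-\gamma\mu h_m^2$, respectively. For small $\mu>0$, the eigenvalues of $\mathcal F_j$ and $F_j$ thus lie in $(0,1)$. Set $\mathcal G=(I-\mathcal F_j)^{-1}$ and $G=(I-F_j)^{-1}$.

Now let all the other step sizes tend to zero. The one-cycle products tend to $\mathcal F_j$ and $F_j$, so Theorem 2 eventually applies, and its EMSE must agree with the $M\times M$ expression. Both are linear in the noise variances. Equate the coefficients of $\mu_s^2\sigma_{v,s}^2$ in $\zeta_t$ for $(s,t)=(j,j),(j,k),(k,k)$, and pass to the limit:

$$
r_j^*\mathcal Gr_j=\lambda_j^TG\lambda_j,\qquad r_j^*\mathcal Gr_k=\lambda_j^TG\lambda_k,\qquad r_k^*\mathcal F_j\mathcal Gr_k=\lambda_k^TF_jG\lambda_k.
$$

Since $\mathcal F_j\mathcal G=\mathcal G-I$ and $F_jG=G-I$, the last equality and (19) give $r_k^*\mathcal Gr_k=\lambda_k^TG\lambda_k$. The rank-one inversion formula yields

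$$
r_k^*(\mu\mathcal D)^{-1}r_k=r_k^*\mathcal Gr_k-\frac{\mu^2|r_j^*\mathcal Gr_k|^2}{1+\mu^2r_j^*\mathcal Gr_j}
$$

and the same identity holds with $D,G,\lambda$ in place of $\mathcal D,\mathcal G,r$. Hence, for all small $\mu>0$,

$$
\sum_{m,n}\frac{|B_{mn}|^2}{h_m+h_n-\gamma\mu h_mh_n}=\sum_m\frac{b_m^2}{2h_m-\gamma\mu h_m^2}.
$$

Differentiating at $\mu=0$ and using (19), we obtain

$$
\sum_{m,n}|B_{mn}|^2\frac{4h_mh_n}{(h_m+h_n)^2}=\sum_{m,n}|B_{mn}|^2.
$$

The fraction is less than one unless $h_m=h_n$, in which case it equals one. Thus $B_{mn}=0$ whenever $h_m\ne h_n$, which means that $R_{u,j}$ and $R_{u,k}$ commute. This proves the following.

*Proposition 1:* Under the Gaussian data model of Section III-A, let all $R_{u,k}$ be positive definite. Suppose that, for some fixed ordering of the eigenvalues, the EMSE expression of [1] is exact at every node for all noise variances and all sufficiently small step sizes. Then the $R_{u,k}$ commute, and hence they admit a common eigenbasis.
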